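# Minimax and adaptive exponents for deep compositions under $\mathbb L_p$-loss

Claude

*Autonomous unpublished manuscript*

**Abstract.** We estimate, in Gaussian white noise on a ball of $\mathbb R^d$, a composition of $m$ layers. Each node of layer $l$ is a $\beta_l$-Hölder function of $t_l\le d$ linear combinations of the preceding layer. Assuming that the width is at least $2^{d+1}$ and that $\beta_1\le2$, we find the minimax exponent under interior $\mathbb L_p$-loss for every $p\in[1,\infty]$, every depth, and arbitrary smoothness of the other layers. For the sup-norm on the whole ball we find the exponent without the condition on $\beta_1$. For each loss, one estimator that knows none of the parameters attains the minimax risk up to a factor $n^{o(1)}$. In particular, for such a width and at least two layers with common $\beta\ge1$ and $t<d$, the dimension-free exponent known for $\mathbb L_2$ persists if and only if $p\le 2+t/\beta$.

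## 1. Introduction.

Let $\mathbb B$ be the closed unit ball of $\mathbb R^d$ and let $\mathbb D=\frac12\mathbb B$. We observe

$$X_n(g)=\int_{\mathbb B}f(x)g(x)\,\mathrm dx+n^{-1/2}\int_{\mathbb B}g(x)\,W(\mathrm dx),\qquad g\in\mathbb L_2(\mathbb B),$$

where $W$ is white noise. Fix $q\ge1$. For a class $\mathbb F$ and $p\in[1,\infty]$, the maximal and minimax risks are

$$\mathcal R_n^{(p)}[\hat f;\mathbb F]=\sup_{f\in\mathbb F}\big(\mathbb E_f\|\hat f-f\|_{p,\mathbb D}^q\big)^{1/q},\qquad \phi_n^{(p)}(\mathbb F)=\inf_{\hat f}\mathcal R_n^{(p)}[\hat f;\mathbb F].$$

We write $\phi_n^*(\mathbb F)$ for the minimax risk under the loss $\|\cdot\|_{\infty,\mathbb B}$.

### *1.1. The scale of composite classes.*

Let $\mathbb H_t(\beta,L)$ be the Hölder ball on $\mathbb R^t$. Its elements have all derivatives of order at most $\lceil\beta\rceil-1$ bounded by $L$, and those of top order are Hölder with exponent $\beta-\lceil\beta\rceil+1$ and constant $L$.

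**Definition 1.** Let $\vartheta=(m,K,L,\vec\beta,\vec t\,)$, where $m,K\in\mathbb N^*$, $L\ge1$, $\vec\beta\in(0,\infty)^m$ and $\vec t\in\{1,\dots,d\}^m$. The class $\mathbb F_\vartheta$ consists of the functions $f=\sum_{i=1}^Kz^m_i$, where

$$z^0(x)=x,\qquad z_i^l(x)=a_{li}\big(A_{li}z^{l-1}(x)\big),\quad i=1,\dots,K,\quad l=1,\dots,m.$$

Here $a_{li}\in\mathbb H_{t_l}(\beta_l,L)$, and $A_{li}$ is a matrix with $t_l$ rows and operator norm at most $L$.

We call $m$ the depth and $K$ the width. Depth one gives the single-index, additive and projection pursuit structures, the first two of which are basic examples in Lepski's survey [10]. Taking all $t_l=1$ gives nested additive models with unknown links [6]. Matrices that select coordinates give the compositional models used in the theory of deep networks [8], [12].

### *1.2. Earlier work and the problem.*

Stone's principle [13] predicts that a structured function can be estimated as accurately as its hardest component. For compositions this has been established, at least up to logarithms, under $\mathbb L_2$-type losses [1], [2], [6], [8], [12].

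Less is known for stronger losses. Goldenshluger and Lepski [5] treated additive multi-index functions, which have depth one, in sup-norm. Juditsky, Lepski and Tsybakov [7] found the sup-norm rate for one univariate function composed with one $d$-variate function, both of smoothness at most two. To our knowledge, the following question has been open.

*What is the $\mathbb L_p$-minimax exponent for compositions of arbitrary depth, and can it be attained when the structure is unknown?*

Section 2 gives our answer. Several ingredients of the proofs have a history:

- Linearizing the inner function on a ball of suitable radius, and perturbing it to get a lower bound, are ideas of [7].
- The expansion in Lemma 1 is related to paralinearization [3].
- Removing ridge functions by differencing is classical; see [4].
- The estimator combines Nemirovski's multiscale fit [11], Yatracos sets [15], and Lepski's choice of the best class that the data do not reject [9].

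The new tools are a pair of inequalities that propagate through any number of layers (Lemma 1), and a reconstruction bound for sums of terms whose local geometry varies with position (Lemma 2). The second takes the place of the permutation assumption of [10].

## 2. Minimax adaptive estimation.

### *2.1. Two dimensions attached to a layer.*

For $1\le j<l\le m+1$ put

$$\alpha_{jl}=\beta_j\prod_{j<i<l}(\beta_i\wedge1),\qquad \sigma_l=\min_{j<l}\alpha_{jl},\qquad \kappa_l=\max_{j<l}\frac{t_j}{\alpha_{jl}},$$

and let $\sigma_1=\infty$, $\kappa_1=0$. Thus $\sigma_l$ is the Hölder exponent of the input of layer $l$, and $\kappa_l$ is its entropy exponent. Define

$$\mathsf D(t,s)=\begin{cases}d/s,&s\le1,\\ t+(d-t)/s,&s\ge1,\end{cases}\qquad\quad k_l=t_l\vee\kappa_l,\qquad D_l=\mathsf D(t_l,\sigma_l).$$

We have $k_l\le D_l$, because $\kappa_l\le d/\sigma_l$. We also have

$$\sigma_{l+1}=\beta_l\wedge\big(\sigma_l(\beta_l\wedge1)\big),\qquad \kappa_{l+1}=\kappa_l\vee(k_l/\beta_l).\tag{2.1}$$

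These numbers have a simple meaning. At resolution $w$, layer $l$ can display $w^{-k_l}$ independent bits. Each bit changes $f$ by $w^{\beta_l}$, and this change can be confined to a set of volume $w^{D_l}$. Put

$$e_p(\vartheta)=\min_{1\le l\le m}\ \min\Big\{\frac{\beta_l}{2\beta_l+k_l},\ \frac{\beta_l+(D_l-k_l)/p}{2\beta_l+D_l}\Big\}.\tag{2.2}$$

Finally, let $D_l^*=\mathsf D(t_l,\sigma_l\wedge2)$ for all $l$. Put $\bar D_1=t_1$ and $\bar D_l=D_l^*$ for $l\ge2$. Define $\bar e_p(\vartheta)$ by (2.2) with $\bar D_l$ in place of $D_l$. If $\beta_1\le2$, then $\sigma_l\le2$ for all $l\ge2$, and so $\bar e_p=e_p$.

### *2.2. Main results.*

**Theorem 1.** *Let $p\in[1,\infty]$.*

*(i) There is an estimator $\hat f_n$, independent of $\vartheta$, such that for every $\vartheta$*

$$\mathcal R_n^{(p)}[\hat f_n;\mathbb F_\vartheta]\le n^{-\bar e_p(\vartheta)+o(1)}.$$

*(ii) If $K\ge2^{d+1}$, then $\liminf_{n\to\infty} n^{e_p(\vartheta)}\phi_n^{(p)}(\mathbb F_\vartheta)>0$.*

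*Consequently, if $K\ge2^{d+1}$ and $\beta_1\le2$, then*

$$\phi_n^{(p)}(\mathbb F_\vartheta)=n^{-e_p(\vartheta)+o(1)},$$

*and $\hat f_n$ attains this exponent on all such classes simultaneously.*

**Theorem 2.** *Let $K\ge2^{d+1}$ and let $\vec\beta$ be arbitrary.*

*(i) We have $\phi_n^*(\mathbb F_\vartheta)=n^{-e^*+o(1)}$, where $e^*=\min_l\beta_l/(2\beta_l+D_l^*)$. This exponent is attained by an estimator independent of $\vartheta$.*

*(ii) For each $l\ge2$ and all large $n$, we have $\phi_n^{(\infty)}(\mathbb F_\vartheta)\ge c\,n^{-\beta_l/(2\beta_l+(d+t_l-1)/2)}$ with some $c>0$.*

The second fraction in (2.2) is a weighted mean of the first one and of $1/p$, with weights $2\beta_l+k_l$ and $D_l-k_l$. By (2.1), the smallest of the first fractions equals $1/(2+\kappa_{m+1})$, which is the $\mathbb L_2$-exponent of [12]. Hence $e_p=\bar e_p=1/(2+\kappa_{m+1})$ whenever $p\le2+\kappa_{m+1}$, for all $\vec\beta$. The same observation gives the following consequence of Theorem 1.

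**Corollary 1.** *Let $m\ge2$, $K\ge2^{d+1}$, $\beta_l\equiv\beta\ge1$ and $t_l\equiv t<d$. Then $\phi_n^{(p)}(\mathbb F_\vartheta)=n^{-\beta/(2\beta+t)+o(1)}$ if and only if $p\le2+t/\beta$. If $\beta\le2$ and $p>2+t/\beta$, the minimax exponent is*

$$\frac{\beta^2+(d-t)/p}{2\beta^2+\beta t+d-t}.$$

**Example 1.** Consider sufficiently wide nested additive models with $t=1$ and $\beta=2$. At depth one the exponent is $2/5$ for every $p$. At any greater depth it is $2/5$ for $p\le5/2$, and it then decreases to $4/(d+9)$ at $p=\infty$.

**Example 2.** For $m=2$, $\vec t=(d,1)$, $\beta_1,\beta_2\le2$ and $p=\infty$, formula (2.2) gives the exponents of [7].

The results have three limitations.

1) Only exponents are determined. Logarithmic factors, and hence optimal adaptivity in the strict sense of [10], are not settled.

2) For $\beta_1>2$ the interior bounds need not match. At $p=\infty$, Theorem 2(ii) shows that the discrepancy is at most $1/2$ in each $\bar D_l$. In Theorem 2(i), layers with $\sigma_l>2$ reach $D_l^*$ through a boundary effect.

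3) The estimator is a theoretical construction, and we make no claim about its computation.

## 3. Atomic decomposition and local reconstruction.

In this section we fix $\vartheta$ and numbers $\gamma,\tau>0$ such that

$$\gamma\bar D_l+\tau k_l\le\beta_l,\qquad l=1,\dots,m.\tag{3.1}$$

By (2.1), this implies $\tau\kappa_l<1$ for all $l\le m+1$. The *boundary version* of a statement uses $D_l^*$ in place of $\bar D_l$ and $\mathbb B$ in place of $\mathbb D$.

### *3.1. Atoms.*

A *shape* consists of an amplitude $A\in(0,1]$, a radius $r\in(0,1]$, and a finite, possibly empty, list of pairs $(d_i,w_i)\in\mathbb N^*\times(0,\infty)$.

**Definition 2.** A smooth function $T:\mathbb R^d\to\mathbb R$ is an *atom* of this shape if for every $x_0\in\mathbb R^d$ there are $d_i\times d$ matrices $\Lambda_i$ of norm at most one such that

$$|\partial_u^jT(x)|\le C_jA\|u\|^j,\qquad \|u\|:=\frac{|u|}r+\sum_i\frac{|\Lambda_iu|}{w_i},\tag{3.2}$$

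for all $j\ge0$, $u\in\mathbb R^d$ and $|x-x_0|\le r$. Here $\partial_u=\langle u,\nabla\rangle$. In the boundary version we also require $w_i\ge r^2$ for all $i$.

The constants $C_j$ and the lengths of the lists will always be bounded independently of the precision $\Delta$ introduced below. Translates of an atom are atoms of the same shape. We call $\{u:\|u\|\le1\}$ the *cell* of $T$ at $x_0$, and put

$$N(\rho)=\Big(1\vee\frac\rho r\Big)^d\prod_i\Big(1\vee\frac{\rho\wedge r}{w_i}\Big)^{d_i},\qquad 0<\rho\le1.$$

*Every cell has volume at least $c/N(1)$.* Indeed, partition the image under $\Lambda_i$ of the ball of radius $r$ into at most $C(1\vee r/w_i)^{d_i}$ sets of diameter $w_i$. One piece of the induced partition of the ball has volume at least $c/N(1)$, and its $\|\cdot\|$-diameter is bounded.

By Leibniz's rule, a product of atoms is an atom. One multiplies the amplitudes, takes the smallest radius, and concatenates the lists. If $B$ has radius $r_B$, then

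$$N_{BT_1\cdots T_j}(\rho)\le N_B(\rho)\prod_{i=1}^jN_{T_i}(\rho\wedge r_B).\tag{3.3}$$

For the factors coming from the lists, this is monotonicity. For the first factor, use $1\vee\frac\rho r=(1\vee\frac\rho{r_B})(1\vee\frac{\rho\wedge r_B}r)$, where $r\le r_B$ is the smallest radius.

**Definition 3.** A family $\mathcal G$ of functions has property $\mathbf P(s,\kappa)$ if the following holds for every $\theta>0$ and all sufficiently small $\Delta>0$. There are at most $C$ finite sets $\mathcal T_1,\mathcal T_2,\dots$, each consisting of atoms of one shape, such that:

- every $g\in\mathcal G$ satisfies $\|g-\sum_iT_i\|_{\infty,\mathbb B}\le C\Delta$ for some $T_i\in\mathcal T_i$;
- each set has at most $\exp(\Pi)$ elements, for a number $\Pi\ge1$ which, together with its shape, satisfies for all $\rho\in(0,1]$

$$A\,N(\rho)^\gamma\le\Delta^{-\theta}(A\vee\rho^s),\tag{3.4}$$

$$A\,N(\rho)^\gamma\,\Pi^\tau\le\Delta^{-\theta}(A\vee\rho^s)^{1-\kappa\tau}.\tag{3.5}$$

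The constants may depend on $\mathcal G$ and $\theta$, but not on $\Delta$.

The property is preserved by linear combinations with a bounded number of bounded coefficients. Indeed, rounding the coefficients to multiples of $\Delta$ adds $C\ln(1/\Delta)$ to $\Pi$, and this is absorbed because $\theta$ is arbitrary.

### *3.2. Propagation through the layers.*

**Lemma 1.** *Under (3.1), the family of all possible nodes of layer $l$ has property $\mathbf P(\sigma_{l+1}\wedge2,\kappa_{l+1})$. In particular, $\mathbb F_\vartheta$ has property $\mathbf P(\sigma_{m+1}\wedge2,\kappa_{m+1})$. The boundary version also holds.*

*Proof.* We use induction on $l$. Write $\beta,t,k,D$ for $\beta_l,t_l,k_l,\bar D_l$, with $D=D_l^*$ in the boundary version. A node has the form $a\circ g$, where $a\in\mathbb H_t(\beta,L)$ and $g$ maps $\mathbb B$ into a fixed cube.

Fix a small $\eta>0$ and put $\delta=\Delta^\eta$ and $M=\lceil1/\eta\rceil$. We write $U\preceq V$ if $U\le\delta^{-c_0}V$ for small $\Delta$, with $c_0$ independent of $\eta$. Since $\eta$ is arbitrary, it suffices to prove (3.4) and (3.5) with $\preceq$ in place of $\le\Delta^{-\theta}$.

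1) *The outer function.* Let $S_v$ be convolution at scale $v$ with a smooth, compactly supported kernel that reproduces polynomials of degree at most $\lceil\beta\rceil$. Let $w$ run over those of the numbers $1,\delta,\delta^2,\dots$ for which $w^\beta\ge\Delta$. Put $a_1=S_\delta a$, and $a_w=(S_{\delta w}-S_w)a$ for $w<1$. Taylor's formula gives

$$a=\sum_wa_w+O(\Delta),\qquad \|\partial^\mu a_w\|_\infty\le C_\mu w^\beta(\delta w)^{-|\mu|}\quad\text{for all }\mu.\tag{3.6}$$

On a cube of side $\delta^2w$, the function $a_w$ is within $C\Delta$ of a polynomial of degree less than $M$. Rounding the coefficients shows that, on the fixed cube, the family of all $a_w$ has a $C\Delta$-net of log-cardinality $\preceq w^{-t}$. We choose the net inside the family and replace $a_w$ by an element of it. Then (3.6) remains true, the first relation now holding on the cube.

2) *The first layer.* Here $g$ is linear. Put $\Delta'=\Delta^{2+1/\beta}$, so that $\|\nabla a_w\|_\infty\Delta'\le C\Delta$. Replace the matrix of $g$ by an element of a $\Delta'$-net.

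Then $a_w\circ g$ is an atom with amplitude $w^\beta$, radius $1$ and list $(t,\delta w)$, and we may take $\Pi\preceq w^{-t}=w^{-k}$. In the boundary version we give it the radius $\delta w^{1/2}$ instead. In both cases $N(\rho)\preceq(y/w)^D$, where $y=w\vee\rho$. By (3.1),

$$AN(\rho)^\gamma\preceq y^\beta,\qquad AN(\rho)^\gamma\Pi^\tau\preceq y^{\beta-k\tau}.$$

Since $y^\beta\le A\vee\rho^{\beta\wedge2}$ and $\kappa_2=k/\beta$, the assertion holds for $l=1$.

3) *Expansion for $l\ge2$.* The coordinates of $g$ have property $\mathbf P(s,\kappa)$ with $s=\sigma_l\wedge2$ and $\kappa=\kappa_l$. Decompose them at precision $\Delta'$. Choose the parameter $\theta'$ of this decomposition so small that $\varpi=(\Delta')^{-\theta'}$ satisfies

$$\varpi^{M}\vee\varpi^{1/\gamma}\vee\varpi^{1/\tau}\le\delta^{-1}.$$

Replacing $g$ by the sum of its atoms changes $a_w\circ g$ by $O(\Delta)$ on $\mathbb B$.

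For a given $w$, call an atom *small* if its amplitude is at most $\delta^2w$. Let $g_w$ be the vector of sums of the other atoms. Expand $a_w$ around $g_w(x)$ up to order $M-1$. By (3.6) the remainder is $O(\delta^M)=O(\Delta)$. Hence $a\circ g$ is, up to $O(\Delta)$, a sum of boundedly many terms

$$T=w^\beta B\prod_{i=1}^j\frac{T_i}{\delta w},\qquad B=\frac{(\delta w)^j}{\mu!\,w^\beta}\,(\partial^\mu a_w)\circ g_w,\qquad j=|\mu|<M,\tag{3.7}$$

where $T_1,\dots,T_j$ are small atoms.

4) *The factor $B$.* Consider an atom of $g_w$, with amplitude $A>\delta^2w$. Inequality (3.4) at $\rho=A^{1/s}$ gives $N(\rho)\le\delta^{-1}$. Hence its radius and all its $w_i$ are at least $\delta^2A^{1/s}$, and its derivatives of order $j$ are bounded by $CA^{1-j/s}\delta^{-2j}$. Put $r_w=\delta^2(\delta^2w)^{1/s}$. Summing over these atoms, we get

$$|\partial_u^jg_w|\le C\delta^2w\,(|u|/r_w)^j\qquad\text{for all integers }j\ge s.\tag{3.8}$$

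If $s\le1$, then (3.6), (3.8) and the chain rule show that $B$ is an atom with amplitude $1$, radius $r_w$ and empty list.

If $1<s\le2$, then (3.8) covers $j\ge2$, and the Jacobian satisfies $\|g_w'\|\le C\delta^{-2}$. Put $\Lambda=c\delta^2g_w'(x_0)$, with $c$ so small that $\|\Lambda\|\le1$. For $|x-x_0|\le r_w$, the case $j=2$ of (3.8) gives

$$|\partial_ug_w(x)|\le C\delta w\Big(\frac{|\Lambda u|}{\delta^3w}+\frac{|u|}{r_w}\Big).$$

So $B$ is an atom with amplitude $1$, radius $r_w$ and list $(t,\delta^3w)$. Note that $\delta^3w\ge r_w^2$, so the extra requirement of the boundary version holds. That requirement is also preserved by products.

In both cases

$$N_B(\rho)\preceq(y/w)^D,\qquad y:=w\vee\rho^{s\wedge1}.\tag{3.9}$$

For $s\le1$ this follows from $D=d/s$. For $s>1$ we have $N_B(\rho)\preceq(1\vee\rho/w)^t$ when $\rho\le w^{1/s}$, and $N_B(\rho)\preceq\rho^dw^{-D}$ otherwise. It remains to use $t\le D\le d$.

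Letting $\rho\to0$ in (3.5) shows that each atom of $g_w$ has $\Pi\le\delta^{-1}A^{-\kappa}\preceq w^{-\kappa}$. Together with step 1, this shows that the logarithm of the number of possible functions $B$ is $\preceq w^{-k}$.

5) *Verification of (3.4) and (3.5).* Let $A_i,N_i,\Pi_i$ refer to $T_i$. Put

$$b_i=\frac{A_i}{\delta w},\qquad \bar\rho=\rho\wedge r_w,\qquad \xi=\frac{\bar\rho^{\,s}}{\delta w},\qquad z=\prod_{i=1}^j(b_i\vee\xi).$$

All of $b_i,\xi,z$ are at most $1$. The term $T$ in (3.7) is an atom with amplitude $A=w^\beta\prod_i b_i$, and $\Pi\preceq w^{-k}\vee\max_i\Pi_i$.

The induction hypothesis, applied at $\bar\rho$, reads

$$b_iN_i(\bar\rho)^\gamma\le\varpi\,(b_i\vee\xi),\qquad b_iN_i(\bar\rho)^\gamma\Pi_i^\tau\le\varpi\,(\delta w)^{-\kappa\tau}(b_i\vee\xi)^{1-\kappa\tau}.$$

Combine this with (3.3), (3.9), (3.1) and $k\ge\kappa$. The second inequality is needed for at most one $i$, the one with the largest $\Pi_i$. We obtain

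$$AN_T(\rho)^\gamma\preceq w^\beta(y/w)^{\gamma D}z\le y^\beta z,$$

$$AN_T(\rho)^\gamma\Pi^\tau\preceq w^{\beta-k\tau}(y/w)^{\gamma D}z^{1-\kappa\tau}\le y^{\beta-k\tau}z^{1-\kappa\tau}\le(y^\beta z)^{1-\kappa_{l+1}\tau}.$$

The last step uses $y,z\le1$ and (2.1).

By (2.1) we have $s':=\sigma_{l+1}\wedge2=\beta\wedge\big(s(\beta\wedge1)\big)$. It therefore suffices to show that

$$y^\beta z\preceq A\vee\rho^{s'}.$$

If $y>w$, then $y^\beta=\rho^{(s\wedge1)\beta}\le\rho^{s'}$. If $y=w$, then $z\le\xi\vee\prod_ib_i$, and

$$w^\beta\xi\le(w\xi)^{\beta\wedge1}\preceq\rho^{s(\beta\wedge1)}\le\rho^{s'}.$$

This completes the induction. ∎

### *3.3. Reconstruction from averages over boxes.*

A *box* is a rectangular parallelepiped of positive volume, in any orientation. Put

$$\|F\|_*=\sup_{\text{boxes }P\subset\mathbb B}|P|^{-1/2}\Big|\int_PF\Big|.$$

**Lemma 2.** *Let $F=\sum_{i\le J}T_i+R$ on $\mathbb B$, where $R$ is continuous and the $T_i$ are atoms with $N_{T_i}(1)\le V$. For every $M\in\mathbb N^*$ there are $C,\delta_0>0$ such that*

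$$\|F\|_{\infty,\mathbb D}\le C\big(\|R\|_{\infty,\mathbb B}+\delta^M+\delta^{-d/2}V^{1/2}\|F\|_*\big),\qquad 0<\delta\le\delta_0.$$

*The constants depend only on $d$, $J$, $M$, the constants in (3.2) and the lengths of the lists. The boundary version also holds.*

*Proof.* Fix $x_0\in\mathbb D$ and order the atoms so that their radii satisfy $r_1\ge\dots\ge r_J$. Put

$$E_uG(x)=\sum_{j=0}^M(-1)^j\binom MjG(x+ju).$$

These operators commute. We construct a product $E$ of them in $J$ stages, starting from the identity.

1) *Construction.* At the start of stage $i$, the function $ET_i$ is a linear combination of translates of $T_i$. List these translates. For each of them in turn, proceed as follows.

By John's theorem, the cell of the translate at $x_0$ contains a centred box $Q$ with $|Q|\ge c/V$. Put $P=\delta Q$, and choose $u\in P$ to maximize $|E_uEF(x_0)|$. Then replace $E$ by $E_uE$.

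The total number of factors is bounded in terms of $J$ and $M$. For small $\delta$, therefore, all points at which $F$ is evaluated lie in $\mathbb B$.

2) *Each factor loses little.* The mean of $E_uEF(x_0)$ over $u\in P$ equals $EF(x_0)$ plus a bounded linear combination of averages of $F$ over translates of the boxes $jP$, $1\le j\le M$. Hence the chosen $u$ satisfies

$$|E_uEF(x_0)|\ge|EF(x_0)|-C\delta^{-d/2}V^{1/2}\|F\|_*.$$

For the final product $E$, it follows that

$$|F(x_0)|\le|EF(x_0)|+C\delta^{-d/2}V^{1/2}\|F\|_*.$$

3) *The final product nearly annihilates each atom.* Let $T$ be a translate listed at stage $i$, and let $u$ be its step. By (3.2), $|E_uT(x)|\le C\delta^M$ whenever $|x-x_0|\le r_i/2$.

The other factors of stages $i,\dots,J$ displace the argument by at most $C\delta r_i\le r_i/2$ in total, because the radii decrease. Therefore $|ET_i(x_0)|\le C\delta^M$ for every $i$. Since $|ER(x_0)|\le C\|R\|_{\infty,\mathbb B}$, the bound follows.

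4) *The boundary version.* Let $|x_0|>1/2$ and put $\nu=-x_0/|x_0|$. In step 1 take instead $P=\delta(r_i^2\nu+Q_+)$, where $Q_+$ is an orthant of $Q$ on which $\langle\cdot,\nu\rangle\ge0$.

The extra requirement in Definition 2 ensures that $\|u\|\le C\delta$ on $P$. Moreover, $|u|^2\le4\delta\langle u,\nu\rangle$ on $P$. So, for small $\delta$, any sum $v$ of boundedly many such steps satisfies $|v|^2\le\langle v,\nu\rangle$. This implies $|x_0+v|\le|x_0|$. All evaluation points again lie in $\mathbb B$, and steps 2 and 3 apply unchanged. ∎

## 4. Selection rule and proof of the upper bounds.

### *4.1. Entropy of the undetected differences.*

For two parameters $\vartheta,\vartheta'$ put

$$\mathcal D_n(\vartheta,\vartheta')=\big\{f-g:\ f\in\mathbb F_\vartheta,\ g\in\mathbb F_{\vartheta'},\ \|f-g\|_*\le n^{-1/2}\ln n\big\}.$$

Let $H_n(\lambda)$ be the logarithm of the cardinality of a minimal $\lambda/4$-net of this set in $\|\cdot\|_{\infty,\mathbb D}$.

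**Proposition 1.** *Let $0<e<1/2$ and $1/e<p<\infty$. Suppose that every layer of $\vartheta$ and of $\vartheta'$ satisfies*

$$e\le\frac{\beta_l+(\bar D_l-k_l)/p}{2\beta_l+\bar D_l}.\tag{4.1}$$

*Then for every $\theta>0$ and all large $n$,*

$$H_n(\lambda)\le n^{1-ep+\theta}\lambda^{2-p}\qquad\text{for all }\lambda\ge n^{-e}.$$

*Proof.* Put

$$\gamma=\frac{e-1/p}{1-2e},\qquad\tau=\frac{1/p}{1-2e}.$$

Then (4.1) is exactly (3.1). Apply Lemma 1 to both classes with $\Delta=1/n$, and with a small $\eta>0$ in the role of $\theta$. Put $V=\lambda^2n^{1-2\eta}$, and divide the shapes into three groups:

- *negligible*, if $A\le\lambda n^{-\eta}$;
- *resolved*, if $A>\lambda n^{-\eta}$ and $N(1)\le V$;
- *unresolved*, otherwise.

For an unresolved shape, (3.5) at $\rho=1$ gives

$$\Pi\le\big(n^{2\eta}\lambda^{-1}V^{-\gamma}\big)^{1/\tau}=n^{2\eta(1+\gamma)/\tau}\,n^{1-ep}\lambda^{2-p}.\tag{4.2}$$

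Fix a decomposition of each $f-g\in\mathcal D_n$, and group these differences according to their unresolved atoms. By (4.2), if $\eta$ is small enough, the logarithm of the number of groups is at most $n^{1-ep+\theta}\lambda^{2-p}$.

If $F$ and $F'$ lie in one group, then $F-F'$ is a sum of boundedly many resolved atoms plus $O(\lambda n^{-\eta})$. Apply Lemma 2 with $\delta=n^{-\eta/d}$ and $M\ge d/\eta$. For large $n$ we get

$$\|F-F'\|_{\infty,\mathbb D}\le C\big(\lambda n^{-\eta}+n^{-1}+\lambda n^{-\eta/2}\ln n\big)\le\lambda/4.$$

So one element from each group forms the required net. ∎

### *4.2. The selection rule.*

Let $p_0\in[1,\infty]$ be the index of the loss. We first consider a finite set $\Theta$ of parameters. Let $\lambda_0=2\max_\Theta KL$, which bounds all differences of functions from these classes.

We use the following finite families of subsets of $\mathbb B$, omitting null sets.

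(a) A family of boxes such that every box in $\mathbb B$ differs from one of them by a set of measure at most $1/n$. Discretizing the vertices gives such a family with at most $n^C$ members.

(b) For each $\vartheta,\vartheta'\in\Theta$ and each $\lambda=2^{-i}\lambda_0\ge1/n$, $i\ge0$, the family of sets $\{x\in\mathbb D:\pm G(x)>3\lambda/4\}$. Here $G$ runs over a minimal $\lambda/4$-net of $\mathcal D_n(\vartheta,\vartheta')$.

Call a function $g$ *admissible* if, for each of these families $\mathcal E$ and each $E\in\mathcal E$,

$$\Big|X_n(\mathbf 1_E)-\int_Eg\Big|<\Big(\frac{2|E|\,\big(\ln\#\mathcal E+(q+1)\ln n\big)}n\Big)^{1/2}.\tag{4.3}$$

In each $\mathbb F_\vartheta$ fix a sequence that is dense in $\|\cdot\|_{\infty,\mathbb B}$. Among those $\vartheta\in\Theta$ whose sequence contains an admissible function, let $\hat\vartheta$ be the first that maximizes $\bar e_{p_0}$. Let $\hat f$ be the first admissible function in its sequence. If there is no such $\vartheta$, put $\hat f=0$. This estimator is measurable.

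### *4.3. Proof of Theorem 1(i).*

1) Let $\vartheta\in\Theta$ and $f\in\mathbb F_\vartheta$. There are $O(\ln n)$ families, so by the Gaussian tail bound $f$ is admissible with probability $1-O(n^{-q})$. The complementary event contributes $O(1/n)$ to the risk.

Suppose that $f$ is admissible. The inequalities (4.3) are strict and finite in number, so the sequence in $\mathbb F_\vartheta$ contains an admissible function. Hence $\bar e_{p_0}(\hat\vartheta)\ge\bar e_{p_0}(\vartheta)$.

Put $F=\hat f-f$. Family (a) gives $|\int_PF|\le C(|P|\ln n/n)^{1/2}$ for boxes with $|P|\ge1/n$. For smaller boxes the same bound follows from $|F|\le\lambda_0$. Thus $F\in\mathcal D_n(\hat\vartheta,\vartheta)$ for large $n$.

2) Let $0<e<\bar e_{p_0}(\vartheta)$. We choose a finite $p>1/e$ such that (4.1) holds for $\vartheta$ and for every possible $\hat\vartheta$.

- If $1/e<p_0<\infty$, take $p=p_0$.
- If $p_0\le1/e$, take $p$ slightly larger than $1/e$. At $p=1/e$, condition (4.1) reduces to $e\le\beta_l/(2\beta_l+k_l)$, and this holds strictly.
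- If $p_0=\infty$, every sufficiently large $p$ will do.

3) Consider a level $\lambda\ge n^{-e}$ from (b). If $H_n(\lambda)=0$, then $\|F\|_{\infty,\mathbb D}\le\lambda/2$, because $0\in\mathcal D_n$.

Otherwise $H_n(\lambda)\ge\ln2$. Let $G$ be an element of the net within $\lambda/4$ of $F$. The set $E=\{G>3\lambda/4\}\cap\mathbb D$ contains $\{F>\lambda\}\cap\mathbb D$, and $F>\lambda/2$ on $E$. Since both $f$ and $\hat f$ satisfy (4.3),

$$\tfrac12\lambda|E|\le\int_EF\le C\big(|E|\,H_n(\lambda)\ln n/n\big)^{1/2}.$$

The same argument applies to $-F$. In either case, Proposition 1 yields

$$\big|\{|F|>\lambda\}\cap\mathbb D\big|\le C\lambda^{-p}n^{-ep+\theta}\ln n.$$

Summing over the $O(\ln n)$ levels, we obtain $\|F\|_{p,\mathbb D}^p\le Cn^{-ep+\theta}\ln^2n$. For finite $p_0$, we now let $\theta\downarrow0$ and $e\uparrow\bar e_{p_0}(\vartheta)$.

For $p_0=\infty$, observe that $H_n(\lambda)=0$ as soon as the bound in Proposition 1 is less than $\ln2$. Therefore

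$$\|F\|_{\infty,\mathbb D}\le Cn^{-(ep-1-\theta)/(p-2)},$$

and this exponent tends to $e$ as $p\to\infty$. The assertion is thus proved for every finite $\Theta$.

4) Enumerate the parameters with rational $\vec\beta$ and integer $L$, and let $\Theta_j$ consist of the first $j$ of them. Choose an increasing sequence $n_j$ such that, for all $n\ge n_j$, the estimator built from $\Theta_j$ has risk at most $n^{-\bar e_{p_0}(\vartheta)+1/j}$ on each $\mathbb F_\vartheta$, $\vartheta\in\Theta_j$. Let $\hat f_n$ be this estimator for $n_j\le n<n_{j+1}$.

Every $\mathbb F_\vartheta$ is contained in enumerated classes with arbitrarily close $\vec\beta$, and $\bar e_{p_0}$ is continuous in $\vec\beta$. This proves Theorem 1(i). ∎

The same proof with $p_0=\infty$, using the boundary versions of Lemmas 1 and 2, gives the upper bound in Theorem 2(i).

## 5. Lower bounds.

Throughout this section $K\ge2^{d+1}$. We use the following standard consequence of the Varshamov–Gilbert bound and Fano's method ([14], Lemma 2.9 and Theorem 2.5).

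**Lemma 3.** *Let $\varphi_z$, $z\in Z$, with $\#Z\ge8$, have disjoint supports in $\mathbb B$, each of volume at most $Cv$. Suppose that $|\varphi_z|\le Ca$, and that $|\varphi_z|\ge ca$ on a subset of $\mathbb D$ of volume at least $cv$. If $\mathbb F$ contains $\sum_z\omega_z\varphi_z$ for all $\omega\in\{0,1\}^Z$, and $na^2v$ is at most a sufficiently small constant, then*

$$\phi_n^{(p)}(\mathbb F)\ge c'a\,(v\,\#Z)^{1/p}.$$

### *5.1. Masks.*

A bounded quantity can be passed through any layer, up to a constant factor, by a node that is linear on a bounded interval. Constant factors in the arguments of a node can be compensated by rescaling its matrix, dilating its function, and multiplying that function by a small constant. We use both facts without further mention.

Fix a smooth $\psi:\mathbb R\to[0,1]$ that equals $1$ on $[-1/2,1/2]$ and vanishes outside $(-1,1)$. For a vector $u$ put $\psi(u)=\prod_i\psi(u_i)$. Distances between points are now measured in the maximum norm.

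Let $j<l\le m+1$ and $h\le1$. Let $x'$ consist of at most $t_j$ coordinates of $x$, and let $Y$ be a $3h$-separated set in the corresponding space. The *mask* of scale $h$ with centres $Y$ is

$$\mu(x)=\Big(\sum_{y\in Y}\psi\big((x'-y)/h\big)\Big)^{\alpha_{jl}/\beta_j}.$$

It takes values in $[0,1]$, equals $1$ within distance $h/2$ of $Y$, and vanishes at distance at least $h$.

*A node of layer $l-1$ can equal $c\,h^{\alpha_{jl}}\mu$ on $\mathbb B$, with $c$ independent of $h$ and $Y$.* To see this, pass the coordinates up to layer $j$, and apply there the function $ch^{\beta_j}\sum_y\psi((\cdot-y)/h)$. In each later layer $i<l$, pass the result on if $\beta_i\ge1$, and apply $u\mapsto(u_+\wedge1)^{\beta_i}$ if $\beta_i<1$.

### *5.2. Proof of Theorem 1(ii).*

1) *The first fractions in (2.2).* Take $l=m+1$ and $\alpha=\alpha_{j,m+1}$. Use masks whose centres form an arbitrary subset of the points of $3h\mathbb Z^{t_j}$ with Euclidean norm at most $1/4$. Lemma 3 applies with $a=h^\alpha$, $v=h^{t_j}$ and $\#Z\asymp h^{-t_j}$. It gives the lower bound $cn^{-\alpha/(2\alpha+t_j)}$.

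The best $j$ gives the exponent $1/(2+\kappa_{m+1})$. This covers all the first fractions in (2.2). It also covers the second fraction for $l=1$, since $D_1=k_1$.

2) *A mixed difference.* Fix $2\le l\le m$ and a small $w>0$. Put $t=t_l$, $r=w^{1/\sigma_l}$ and $\Gamma=6d+9$, and write $\bar x=(x_1,\dots,x_t)$.

For a $\Gamma w$-separated set $Y\subset\mathbb R^t$ put $\Phi(u)=cw^{\beta_l}\sum_{y\in Y}\psi((u-y)/w)$. Let each of $\mu_0,\dots,\mu_d$ be either the constant $1$ or a mask with $h^{\alpha_{jl}}=w$. Define

$$f(x)=\sum_{S\subset\{0,\dots,d\}}(-1)^{\#S}\,\Phi\Big(\bar x+3w\,\mathbf e_1\sum_{i\in S}\mu_i(x)\Big).\tag{5.1}$$

This function belongs to $\mathbb F_\vartheta$. Each layer below $l$ uses at most $2d+1$ nodes, and each later layer uses $2^{d+1}$. Moreover, $|f|\le Cw^{\beta_l}$, and:

- $f(x)=0$ if some $\mu_i(x)=0$, because the terms cancel in pairs;
- $f(x)=0$ if $\bar x$ is at distance at least $(3d+4)w$ from $Y$;
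- $f(x)=cw^{\beta_l}$ if all $\mu_i(x)=1$ and $\bar x$ is within $w/2$ of $Y$, because only $S=\varnothing$ contributes.

For $i\ge1$, the nonconstant masks $\mu_i$ will depend on $x_i$ alone and have scale $r$. This corresponds to an index $j$ with $\alpha_{jl}=\sigma_l$.

3) *The case $k_l=t$.* Let $Z$ be the set of points of $\Gamma w\mathbb Z^t\times\{0\}$ in $\frac14\mathbb B$. Take $Y=\{\bar z:\omega_z=1\}$ and $\mu_0\equiv1$.

For $i>t$, let $\mu_i$ have the single centre $0$. For $1\le i\le t$, let $\mu_i$ have centres $\Gamma w\mathbb Z$ if $r\le w$, and let $\mu_i\equiv1$ if $r>w$.

4) *The case $k_l=t_j/\alpha_{jl}$ with $j<l$.* Put $h=w^{1/\alpha_{jl}}\ge r$ and $Y=\Gamma(h\vee w)\mathbb Z^t$. Let $Z$ consist of the points $z$ of $\Gamma h\mathbb Z^{t_j}\times\{0\}$ in $\frac14\mathbb B$ for which $\bar z$ is within $w/4$ of $Y$.

If $h\ge w$, the last condition holds automatically. Otherwise $h/w\to0$ as $w\to0$, and the condition retains a fixed fraction of the points. In both cases $\#Z\asymp h^{-t_j}=w^{-k_l}$.

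Let $\mu_0$ be the mask of scale $h$ in the first $t_j$ coordinates whose centres are the points $z$ with $\omega_z=1$. Let $\mu_i$ have centres $\Gamma h\mathbb Z$ for $1\le i\le t_j$, and the single centre $0$ for $i>t_j$.

5) *Conclusion.* In both cases, the three properties in step 2 show that (5.1) equals $\sum_{z\in Z}\omega_z\varphi_z$, where the $\varphi_z$ have disjoint supports.

The support of $\varphi_z$ lies in a box centred at $z$ with $t$ sides of order $r\wedge w$ and $d-t$ sides of order $r$. The function equals $cw^{\beta_l}$ on the concentric box with half-sides $(r\wedge w)/4$ and $r/4$ respectively. Since $(r\wedge w)^tr^{d-t}=w^{D_l}$, Lemma 3 applies with

$$a=w^{\beta_l},\qquad v=w^{D_l},\qquad\#Z\asymp w^{-k_l}.$$

Choose $w$ so that $nw^{2\beta_l+D_l}$ is a small constant. Then

$$\phi_n^{(p)}(\mathbb F_\vartheta)\ge c\,w^{\beta_l+(D_l-k_l)/p},$$

which gives the second fraction in (2.2). ∎

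### *5.3. Proof of the lower bounds in Theorem 2.*

If $f\in\mathbb F_\vartheta$ and $n\|f\|_{2,\mathbb B}^2\le1$, then Le Cam's two-point bound for $0$ and $f$ shows that the minimax risk is at least a constant times the loss between these two functions.

*Part (i).* For a layer with $\sigma_l\le2$ we have $D_l^*=D_l$, and the required bound was proved in Section 5.2. For a layer with $\sigma_l>2$, which includes $l=1$, take

$$f(x)=cw^{\beta_l}\psi\big((x_1-1,x_2,\dots,x_{t_l})/w\big).$$

On the support of $f$ in $\mathbb B$, the remaining coordinates are $O(\sqrt w)$. This support therefore has volume $O(w^{(d+t_l)/2})=O(w^{D_l^*})$. Take $nw^{2\beta_l+D_l^*}$ equal to a small constant.

*Part (ii).* Let the first layer compute $cx_i$ for $i<t_l$ and $cx_i^2$ for $i\ge t_l$. Then $\mathbb F_\vartheta$ contains

$$f(x)=cw^{\beta_l}\,\psi\Big(\Big(x_1,\dots,x_{t_l-1},\sum_{i\ge t_l}x_i^2\Big)\Big/w\Big).$$

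Its support has volume $O(w^{(d+t_l-1)/2})$, and $f(0)=cw^{\beta_l}$. Take $nw^{2\beta_l+(d+t_l-1)/2}$ equal to a small constant. ∎
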